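# Conditional Graphical Models With Gene-Specific Markers: Local Minimax Rates and Sharp Thresholds for Designs With a Gaussian Component

Claude

*Autonomous unpublished manuscript*

When each gene in a conditional Gaussian graphical model has its own markers, the markers of all genes together can far outnumber the $n$ individuals. We determine how well the intrinsic network can then be estimated, without bounds on the marker effects or on the eigenvalues of the conditional covariance matrix $\Sigma$. We assume linear effects, known marker sets, and a design that is the sum of a standard Gaussian matrix and a fixed matrix of norm $O(\sqrt n)$ per gene. For a fixed number of genes and almost all marker proportions, the local minimax error at every $\Sigma$ is of order $n^{-1/2}$ relative to the solution of an explicit matrix equation. For disjoint marker sets, this gives every graph a sharp threshold for uniform estimation and for existence of the maximum likelihood estimate. The threshold is $n/2$ markers per gene for triangle-free graphs with an edge, and $n/\omega$ for perfect graphs with clique number $\omega$. For graphs on $p$ genes with a fixed degree bound $d\ge2$ and disjoint marker sets, the threshold for exact recovery is $n/d$. Below it, partial correlations of order $(\log p/n)^{1/2}$ suffice. Above it, no fixed edge strength less than one does.

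KEY WORDS: Gaussian graphical models; Local minimax rate; Orthogonal representation; Seemingly unrelated regressions; Shorted operator; Sparsistency.

## 1. INTRODUCTION

Genetic markers distort the dependence among the genes they regulate, so gene networks are commonly adjusted for them. Li, Chun, and Zhao (2012) defined the adjusted network by the conditional precision matrix. They estimated it after regressing all genes on one common space of marker functions. Their data analysis closes by pointing to the need for a separate marker set for each transcript. This article studies what can be learned with such sets.

Let $\Gamma=\{1,\ldots,p\}$ index the genes, and let $M_j\subseteq\{1,\ldots,q\}$ be the known marker set of gene $j$. We observe an $n\times q$ matrix $X$ and an $n\times p$ matrix
$$Y=XB+\varepsilon,\qquad b_{lj}=0\ \text{ unless } l\in M_j. \tag{1}$$
The rows of $\varepsilon$ are iid $N(0,\Sigma)$ and independent of $X$. The free entries of $B$ are arbitrary. The graph $\mathcal G=(\Gamma,E)$ is the off-diagonal support of $\Theta=\Sigma^{-1}$. The strength of an edge is its absolute partial correlation $|\theta_{ij}|/(\theta_{ii}\theta_{jj})^{1/2}$.

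Model (1) is the seemingly unrelated regression model of Zellner (1962). With $k$ private markers per gene, regression on all markers leaves no residual once $k\ge n/p$. Separate regressions avoid this, and their residual cross-products can be made unbiased (Zellner and Huang 1962). The resulting errors, however, are on the scale of the marginal variances. The graph depends on conditional variances, which can be far smaller in tightly co-expressed modules.

To our knowledge, the high-dimensional theory requires $o(n)$ effective markers per gene and bounds on eigenvalues or norms of $\Sigma$ and $\Theta$. See Yin and Li (2011), Cai et al. (2013), and Chen et al. (2016), who also select the markers, and Tan, Chiong, and Moon (2021). Without markers no such bounds are needed: Misra, Vuffray, and Lokhov (2020) recovered bounded-degree graphs whose edge strengths are of order $(\log p/n)^{1/2}$. We ask how many markers per gene this guarantee can tolerate.

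Except in Section 8, we assume:

**Condition D.** $X=X_0+G$, where $G$ has iid $N(0,1)$ entries and $X_0$ is nonrandom. For each $j$, the columns of $X_0$ indexed by $M_j$ form a matrix of operator norm at most $K\sqrt n$.

Our estimators use neither $X_0$ nor $K$. After rescaling and conditioning, Condition D covers Gaussian markers with an unknown, well-conditioned covariance matrix, so linkage between the markers of different genes is allowed.

We obtain three results.

1. For fixed $p$, the adjustment acts like added noise that inflates $\Sigma$ to a matrix $S$. Outside finitely many hyperplanes of marker proportions, $\Sigma$ can be estimated with error $n^{-1/2}$ relative to $S$, and no better in any direction. The marker sets may overlap.
2. For fixed $p$ and disjoint marker sets, the orthogonal representations of $\mathcal G$ decide whether $S$ stays comparable to $\Sigma$. Every planar graph, for instance, tolerates nearly $n/4$ markers per gene, whatever its hubs.
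3. For a fixed degree bound $d\ge2$, with $p$ allowed to be exponentially large in $n$, the threshold for recovery is $n/d$ markers per gene when the sets are disjoint. With arbitrary overlaps, any proportion below $1/(d+1)$ suffices.

Section 2 constructs $S$, and Section 3 proves the inequalities we need for the design. Sections 4 and 5 give the estimator and the matching lower bound. Sections 6 and 7 derive the two thresholds. Section 8 treats arbitrary designs and discusses implementation.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. Positive constants $c,C$ never depend on $n$, $B$, or $\Sigma$. An event is *likely* if its probability is at least $1-Ce^{-cn}$.

## 2. THE INFLATED COVARIANCE MATRIX

Until Section 7, $p$ is fixed. Constants may depend on $p$, on $K$, and on the weights and the margin $\eta>0$ used below.

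Discard markers that belong to no $M_j$. The *type* of marker $l$ is the set $\{j:l\in M_j\}$. Let $\mathcal A$ be a fixed family of nonempty subsets of $\Gamma$ that contains all types. Let $X_A$ consist of the $k_A$ markers of type $A$, and let $J_A$ have columns $e_j$, $j\in A$. The possible means in (1) form the space
$$\mathcal M=\Big\{\sum_{A}X_A\beta_AJ_A^{\mathsf T}:\ \beta_A\in\mathbb R^{k_A\times|A|}\Big\}.$$

A *weight vector* $a=(a_A)$ has positive entries and *loads* $\sum_{A\ni j}a_A<1$ for all $j$. It plays the role of $(k_A/n)$. It is *critical* if $\sum_Aa_Am_A$ is a positive integer for some integers $0\le m_A\le|A|$. The critical vectors lie on finitely many hyperplanes.

For $S\succ0$, put
$$S[A]=J_A(J_A^{\mathsf T}S^{-1}J_A)^{-1}J_A^{\mathsf T},\qquad F_a(S)=\sum_Aa_AS[A].$$
The matrix $S[A]$ is the conditional covariance of block $A$ given the other coordinates, padded with zeros. It is the shorted operator of Anderson (1971), and
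$$v^{\mathsf T}S[A]v=\min\{z^{\mathsf T}Sz:z_j=v_j\text{ for }j\in A\}.$$
Thus $S[A]$ is monotone and homogeneous in $S$, and $S[A]\preceq S$. Its quadratic form vanishes on vectors that vanish on $A$.

Let the columns of $O_A$ be an orthonormal basis for the range of $S^{-1/2}J_A$. Then $S^{-1/2}S[A]S^{-1/2}=O_AO_A^{\mathsf T}$. Call $S$ *admissible* for $a$ if $F_a(S)\preceq S$, that is, if
$$\sum_Aa_AO_AO_A^{\mathsf T}\preceq I. \tag{2}$$

**Lemma 1.** For every $\Sigma\succ0$, the equation
$$S=\Sigma+F_a(S) \tag{3}$$
has exactly one positive-definite solution $S_a(\Sigma)$. If $V\succ0$ and $V\succeq\Sigma+F_a(V)$, then $S_a(\Sigma)\preceq V$.

*Proof.* The matrix $F_a(I)$ is the diagonal matrix of loads, so a large multiple of $I$ is such a $V$. The iterates of $S\mapsto\Sigma+F_a(S)$ started at $\Sigma$ increase and are bounded by it. Their limit solves (3).

Given any solution $S$ and any such $V$, let $\lambda$ be minimal with $S\preceq\lambda V$. Then
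$$S\preceq\Sigma+\lambda F_a(V)\preceq\lambda V-(\lambda-1)\Sigma,$$
which contradicts minimality if $\lambda>1$. Uniqueness follows from this comparison. ■

We call $S_a(\Sigma)$ the *inflated covariance matrix*. It is admissible, it increases with $a$, and it is equivariant under rescaling of the genes. Equation (3) is akin to the scaling equations of Barthe (1998) and Forster (2002), and to the matrix equations of operator-valued free probability (Helton, Rashidi Far, and Speicher 2007).

If all genes share all markers, then $S_a(\Sigma)=\Sigma/(1-a)$. If the types are the singletons, then
$$S_a(\Sigma)=S=\Sigma+\operatorname{diag}(t_1,\ldots,t_p),\qquad t_j(S^{-1})_{jj}=a_j. \tag{4}$$
In that case $S$ inherits any block-diagonal structure of $\Sigma$, by uniqueness.

**Lemma 2.** Let $a$ be noncritical. There are $\eta_0,C>0$ such that the following holds for all weight vectors $a',a''$ whose entries are within $\eta_0$ of those of $a$. If $V$ is admissible for $a'$ and $\Sigma\preceq V$, then $S_{a''}(\Sigma)\preceq CV$.

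*Proof.* Let $S=S_{a''}(\Sigma)$. Multiply $\Sigma$, $S$, and $a''_AS[A]$ on both sides by $V^{-1/2}$, and call the results $\Xi$, $\Lambda$, and $\Lambda_A$. Then
$$\Lambda=\Xi+\sum_A\Lambda_A,\qquad \Xi\preceq I,\qquad \Lambda_A\preceq a''_A\Lambda.$$
The range of $\Lambda_A$ is that of the matrix $O_A$ associated with $V$.

Fix $\kappa>1$, put $N=p(|\mathcal A|+1)$, and suppose that $\|\Lambda\|>\kappa^{N+1}$. For some $R\in\{1,\kappa,\ldots,\kappa^N\}$, the interval $(R,\kappa R]$ contains no eigenvalue of $\Lambda$ or of any $\Lambda_A$. Let $W$ and $W_A$ be the spectral projections of these matrices for $(\kappa R,\infty)$, with ranks $r\ge1$ and $m_A\le|A|$.

Since $\kappa RW_A\preceq\Lambda$, we have $\operatorname{tr}\{(I-W)W_A\}\le p/\kappa$. Applying (2) to $V$ gives
$$r\ge\sum_Aa'_A\operatorname{tr}(WW_A)\ge\sum_Aa'_Am_A-N/\kappa.$$
In the other direction,
$$r=\operatorname{tr}(W\Lambda^{-1}\Xi)+\sum_A\operatorname{tr}\{W\Lambda^{-1}\Lambda_A(I-W_A)\}+\sum_A\operatorname{tr}(W\Lambda^{-1}\Lambda_AW_A).$$
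The first two terms total at most $N/\kappa$, because $\|W\Lambda^{-1}\|\le1/(\kappa R)$. The matrix $\Lambda_AW_A$ has rank $m_A$ and lies between $0$ and $a''_A\Lambda$. Since $W\Lambda^{-1}\preceq\Lambda^{-1}$, the last sum is at most $\sum_Aa''_Am_A$.

Hence $|r-\sum_Aa_Am_A|\le N(\eta_0+1/\kappa)$. As $a$ is noncritical, this is impossible for small $\eta_0$ and large $\kappa$. ■

## 3. INEQUALITIES FOR THE DESIGN

We use two elementary facts. If $g$ has $m$ iid $N(0,V)$ rows and $g_0$ is fixed, Gaussian integration gives
$$\mathbb E\exp(-\|g_0+g\|_F^2/2)\le\det(I+V)^{-m/2}. \tag{5}$$
If $O$ has orthonormal columns and $M\succ0$, Jensen's inequality in an eigenbasis of $O^{\mathsf T}MO$ gives
$$\log\det(O^{\mathsf T}MO)\ge\operatorname{tr}\{O^{\mathsf T}(\log M)O\}. \tag{6}$$
Also, when $q=O(n)$, the event $\|X\|\le C\sqrt n$ is likely.

The next lemma is an integral form of the small-ball method for rectangular random matrices (Litvak et al. 2005).

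**Lemma 3.** Let $L$ be a random linear map between Euclidean spaces, with domain $\bigoplus_l\mathbb R^{k_l\times r_l}$ of dimension $D\le pn$, where $r_l\le p$. Suppose that, for every $\beta=(\beta_l)$,
$$\mathbb E e^{-\|L\beta\|_F^2/2}\le\prod_l\det(I+\beta_l^{\mathsf T}\beta_l)^{-(k_l+\eta n)/2}.$$
If $\|L\|\le C_0\sqrt n$ is likely, then it is likely that $\|L\beta\|_F\ge c\sqrt n\|\beta\|_F$ for all $\beta$.

*Proof.* We may take $n$ large. Put $\nu=\eta n/2$. The normalizing constant of the matrix $t$ distribution (Gupta and Nagar 2000) is
$$\int_{\mathbb R^{k\times r}}\det(I+\beta^{\mathsf T}\beta)^{-(k+\nu)/2}d\beta=\pi^{kr/2}\prod_{i=0}^{r-1}\frac{\Gamma((\nu-i)/2)}{\Gamma((\nu+k-i)/2)}\le(C/n)^{kr/2},$$
where $\Gamma(\cdot)$ is the gamma function. For $\epsilon\le1/2$, let $Z$ be the integral of $e^{-\|L\beta\|_F^2/2}$ over $\|\beta\|_F\ge1/(2\epsilon)$. Since $\prod_l\det(I+\beta_l^{\mathsf T}\beta_l)\ge\|\beta\|_F^2$,
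$$\mathbb EZ\le(2\epsilon)^\nu(C/n)^{D/2}.$$

Suppose that $\|L\|\le C_0\sqrt n$ and that $\|L\beta_0\|_F\le\epsilon\sqrt n$ for some unit $\beta_0$. On the unit ball centered at $\beta_0/\epsilon$, we have $\|L\beta\|_F\le(1+C_0)\sqrt n$. This ball lies in the domain of integration and has volume at least $\{4/(pn)\}^{D/2}$. By Markov's inequality, the supposition has probability at most $(C_1\epsilon^{\eta/2})^n$, with $C_1$ free of $\epsilon$. Take $\epsilon$ small. ■

**Lemma 4.** Suppose that $k_A\le(a_A-\eta)n$ for all $A$. It is likely that, simultaneously for all admissible $S$ and all $\beta=(\beta_A)$,
$$\Big\|\sum_AX_A\beta_AO_A^{\mathsf T}\Big\|_F\ge c\sqrt n\|\beta\|_F.$$

*Proof.* Fix matrices $O_A$ with orthonormal columns that satisfy (2), and let $L\beta$ be the sum on the left. Then $\|L\|\le\|X\|$. Put $\Xi=I-\sum_Aa_AO_AO_A^{\mathsf T}$ and $D_A=\beta_A^{\mathsf T}\beta_A$.

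Apply (6) with $O^{\mathsf T}=((\sqrt{a_A}O_A)_A,\ \Xi^{1/2})$ and $M=\operatorname{diag}((I+D_A)_A,\ I)$. As $a_A<1$, this yields a form of the Ball–Barthe inequality (Barthe 1998):
$$\det\Big(I+\sum_AO_AD_AO_A^{\mathsf T}\Big)\ge\prod_A\det(I+D_A)^{a_A}.$$
Together with (5), it verifies the hypothesis of Lemma 3. The constants do not depend on $(O_A)$.

The families $(O_A)$ satisfying (2) form a compact set. Changing the family changes $L$ by at most $\|X\|\max_A\|O_A-O_A'\|$ in norm. A union bound over a finite net of constant mesh completes the proof. ■

**Lemma 5.** Suppose that $k_A\ge(a_A+\eta)n$ for all $A$. For each $\Sigma$, with $S=S_a(\Sigma)$, it is likely that
$$\operatorname{tr}(u\Sigma u^{\mathsf T})\ge c\operatorname{tr}(uSu^{\mathsf T})\quad\text{for all }u\in\mathcal M^\perp.$$

*Proof.* Discarding markers enlarges $\mathcal M^\perp$, so we may assume that $\eta\le1$ and $k_A\le3n$. Put $\Xi=S^{-1/2}\Sigma S^{-1/2}=I-\sum_Aa_AO_AO_A^{\mathsf T}$. For $w\in\mathbb R^{n\times p}$, define
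$$Lw=\big(\sqrt{2n}\,w\Xi^{1/2},\ (X_A^{\mathsf T}wO_A)_A\big),\qquad M=I+w^{\mathsf T}w.$$
We have $k_A\ge(1+\eta)a_An$ and $w^{\mathsf T}w\succeq\log M\succeq0$. By (5) and (6),
$$-2\log\mathbb Ee^{-\|Lw\|_F^2/2}\ge2n\operatorname{tr}(\Xi w^{\mathsf T}w)+\sum_Ak_A\log\det(O_A^{\mathsf T}MO_A)\ge(1+\eta)n\log\det M.$$
Thus Lemma 3 applies, with a single $n\times p$ block.

If $u\in\mathcal M^\perp$ and $w=uS^{1/2}$, then $X_A^{\mathsf T}wO_A=0$ for every $A$. Hence $\|Lw\|_F^2=2n\operatorname{tr}(u\Sigma u^{\mathsf T})$, while $\|w\|_F^2=\operatorname{tr}(uSu^{\mathsf T})$. ■

## 4. A TWO-STEP ESTIMATOR OF CONDITIONAL COVARIANCE

In this section, $a$ is noncritical and $k_A\le(a_A-\eta)n$ for all $A$.

For $S\succ0$, let $P_S$ be the orthogonal projection of $\mathbb R^{n\times p}$ onto the complement of
$$\mathcal MS^{-1/2}=\Big\{\sum_AX_A\beta_AO_A^{\mathsf T}\Big\}.$$
The generalized least squares residual $R_S=P_S(YS^{-1/2})$ does not depend on $B$. For symmetric $H$, let $\tilde H$ denote the operator $w\mapsto wH$. Define a linear map $\mathcal I_S$ on symmetric $p\times p$ matrices by
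$$\operatorname{tr}\{H\,\mathcal I_S(H')\}=\operatorname{tr}(P_S\tilde HP_S\tilde H').$$
For nonrandom $S$,
$$\mathbb E(R_S^{\mathsf T}R_S\mid X)=\mathcal I_S(S^{-1/2}\Sigma S^{-1/2}). \tag{7}$$

Say that $S$ and $S'$ are *within a factor* $\lambda$ if $S/\lambda\preceq S'\preceq\lambda S$. Fix a maximal set $\mathcal N$ of admissible matrices, no two of which are within a factor 2. Every admissible matrix is within a factor 2 of a member. The number of members within a factor $\lambda$ of any given $V$ is bounded in terms of $p$ and $\lambda$. Indeed, after congruence by $V^{-1/2}$, these members have norm at most $\lambda$ and are at least $1/(2\lambda)$ apart.

*Step 1.* Let $\hat S$ minimize $\det S$ over $S\in\mathcal N$, subject to $\|R_S\|_F^2\le4np$.

*Step 2.* Put $\hat\Sigma=\hat S^{1/2}\,\mathcal I_{\hat S}^{-1}(R_{\hat S}^{\mathsf T}R_{\hat S})\,\hat S^{1/2}$.

If either step is undefined, set $\hat S=\hat\Sigma=I$. Step 2 is the quadratic unbiased estimator of Rao (1971), and discretizing the pilot is a device due to Le Cam. The work lies in controlling both steps uniformly in $\Sigma$.

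**Lemma 6.** It is likely that $\|R_S\|_F^2\ge cn\operatorname{tr}(\Sigma S^{-1})$ simultaneously for all admissible $S$.

*Proof.* Let $Z=\varepsilon\Sigma^{-1/2}$, and let the $n-p$ columns of $Q$ be an orthonormal basis for the complement of its range. Given $Z$, the design $Q^{\mathsf T}X$ satisfies the assumptions of Lemma 4 for large $n$, with $2K$ and $\eta/2$. So it is likely that $\|Q^{\mathsf T}v\|_F\ge c\|v\|_F$ for all admissible $S$ and all $v\in\mathcal MS^{-1/2}$.

The matrix $e=\varepsilon S^{-1/2}$ satisfies $Q^{\mathsf T}e=0$. Hence
$$\|e-v\|_F\ge c\|v\|_F\ge c(\|e\|_F-\|e-v\|_F),$$
and $\|R_S\|_F\ge c'\|e\|_F$. It is also likely that $Z^{\mathsf T}Z\succeq nI/2$, which gives $\|e\|_F^2\ge n\operatorname{tr}(\Sigma S^{-1})/2$. ■

**Lemma 7.** For each admissible $S$, it is likely that $\|P_S\tilde HP_S\|_F^2\ge cn\|H\|_F^2$ for all symmetric $H$. In that case $\|\mathcal I_S^{-1}\|\le C/n$.

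*Proof.* Let $m=\lfloor\eta n/4\rfloor$. Split $X$ into its first $n-2m$ rows $X^{(1)}$ and its last $2m$ rows $X^{(2)}$. Split the map $L$ of Lemma 4 accordingly into $L_1$ and $L_2$.

By Lemma 4 with $\eta/2$, it is likely that $L_1$ has a left inverse $L_1^+$ of norm at most $C/\sqrt n$. The map
$$\Psi w=\big(-(L_2L_1^+)^{\mathsf T}w,\ w\big),\qquad w\in\mathbb R^{2m\times p},$$
satisfies $L^{\mathsf T}\Psi=0$, so $P_S\Psi=\Psi$. It is likely that $\|\Psi\|\le C$, and then
$$\|\Psi^{\mathsf T}\tilde H\Psi\|_F\le C\|P_S\tilde HP_S\|_F.$$

Fix $H$ and an entry with $|h_{ij}|\ge\|H\|_F/p$. We have $\Psi^{\mathsf T}\tilde H\Psi=\tilde H+L_2L_1^+\tilde H(L_1^+)^{\mathsf T}L_2^{\mathsf T}$. Each column of $L_2\beta$ is $X^{(2)}$ times a fixed linear function of $\beta$. Therefore the block of $\Psi^{\mathsf T}\tilde H\Psi$ belonging to columns $i$ and $j$ has the form
$$N=h_{ij}I_{2m}+X^{(2)}DX^{(2)\mathsf T},$$
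where $D$ depends only on $X^{(1)}$, $S$, and $H$. In particular, it is likely that
$$\|N\|_F\ge\sqrt{2m}\,|h_{ij}|-Cn\|D\|_F. \tag{8}$$

Let $X'$ and $X''$ be the two halves of $X^{(2)}$. The upper right corner of $N$ is $X'DX''^{\mathsf T}$. For any fixed $V$ with $\|V\|_F=1$, (5) gives
$$\mathbb P(\|X'V\|_F^2\le m/4)\le e^{m/8}2^{-m/2},$$
and likewise for $X''$. Applying this conditionally twice shows that $\|N\|_F\ge m\|D\|_F/4$ is likely. Combined with (8), it gives $\|N\|_F\ge c\sqrt n\,|h_{ij}|$.

This proves the bound for one $H$. Since $\|P_S\tilde HP_S\|_F\le\sqrt n\|H\|_F$, a finite net extends it to all $H$. ■

We also use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a standard normal vector $g$, a fixed matrix $M$, and $x>0$, with probability at least $1-2e^{-x}$,
$$|g^{\mathsf T}Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x). \tag{9}$$

**Theorem 1.** Assume Condition D. Let $a$ be noncritical and $k_A\le(a_A-\eta)n$ for all $A$. For every $B$, every $\Sigma\succ0$, and $1\le x\le cn$, with probability at least $1-Ce^{-x}$, the pilot $\hat S$ is within a factor $C$ of $S_a(\Sigma)$ and
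$$\|\hat S^{-1/2}(\hat\Sigma-\Sigma)\hat S^{-1/2}\|\le C\sqrt{x/n}.$$

*Proof.* Write $S_*=S_a(\Sigma)$, and take $S_0\in\mathcal N$ within a factor 2 of $S_*$. Since $S_0\succeq\Sigma/2$, it is likely that
$$\|R_{S_0}\|_F^2\le2\|\varepsilon\Sigma^{-1/2}\|_F^2\le4np.$$
Thus $S_0$ is feasible in Step 1.

On the event of Lemma 6, every feasible $S$ satisfies $\Sigma\preceq CS$. Lemma 2 then gives $S_*\preceq C'S$. If also $\det S\le\det S_0\le2^p\det S_*$, then $S$ is within a constant factor of $S_*$. So $\hat S$ exists and belongs to a nonrandom set $\mathcal N_*$ of bounded cardinality, all of whose members are within that factor of $S_*$.

Fix $S\in\mathcal N_*$. Given $X$, each entry of $R_S^{\mathsf T}R_S$ is a quadratic form of bounded operator norm in $np$ standard normal variables. By (9), it differs from its mean (7) by at most $C\sqrt{nx}$ with probability at least $1-2e^{-x}$. Lemma 7 and a union bound over the entries and over $\mathcal N_*$ finish the proof. ■

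## 5. A MATCHING LOWER BOUND

**Theorem 2.** Assume Condition D, and let $k_A\ge(a_A+\eta)n$ for all $A$. For $\Sigma,\Sigma'\succ0$, put $S=S_a(\Sigma)$ and
$$h=\|S^{-1/2}(\Sigma'-\Sigma)S^{-1/2}\|.$$
Every test $\phi(X,Y)\in[0,1]$ satisfies
$$\sup_B\mathbb E_{\Sigma,B}\,\phi+\sup_B\mathbb E_{\Sigma',B}(1-\phi)\ge1-C\sqrt n\,h-Ce^{-cn}.$$

*Proof.* Give the free entries of $B$ independent $N(0,t)$ priors. Condition on $X$, and decompose $Y$ into its components in $\mathcal M^\perp$ and $\mathcal M$.

Given the first component, the second is Gaussian with a mean that does not depend on $t$. Its covariance is a term free of $t$, plus $t$ times an operator that is nonsingular on $\mathcal M$ and common to both hypotheses. The total variation distance between these two conditional laws therefore tends to zero as $t\to\infty$.

It remains to compare the first components. They are centered Gaussian vectors of dimension at most $np$, with covariance forms $\operatorname{tr}(u\Sigma u^{\mathsf T})$ and $\operatorname{tr}(u\Sigma'u^{\mathsf T})$ on $\mathcal M^\perp$. These forms differ by at most $h\operatorname{tr}(uSu^{\mathsf T})$. On the event of Lemma 5, their ratio lies in $[1-Ch,1+Ch]$.

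For small $h$, the Kullback–Leibler divergence is then at most $Cnh^2$. Pinsker's inequality and averaging over $X$ give the result. For larger $h$ the assertion is trivial. ■

**Corollary 1.** Assume Condition D, and let $k_A/n\to a_A$ for a noncritical weight vector $a$. For all large $n$, there is an estimator with
$$\|S_a(\Sigma)^{-1/2}(\hat\Sigma-\Sigma)S_a(\Sigma)^{-1/2}\|=O_P(n^{-1/2}),$$
uniformly in $B$ and $\Sigma$. For any $\Sigma$, and any $\Sigma'$ within $cn^{-1/2}$ of it in this norm, every test between them has worst-case error probabilities summing to at least $1/2$.

*Proof.* Apply Theorem 1 with slightly larger weights and Theorem 2 with slightly smaller weights. By Lemma 2, the inflated matrices for these weights are within a constant factor of $S_a(\Sigma)$. ■

## 6. THE MARKER THRESHOLD OF A GRAPH

In this section the marker sets are disjoint, so (4) applies. Let $\mathcal S(\mathcal G)$ be the set of $\Sigma\succ0$ with $\theta_{ij}=0$ for all distinct nonadjacent $i,j$. Write $a(U)=\sum_{j\in U}a_j$.

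**Definition 1.** For nonempty $U\subseteq\Gamma$, let $\xi(U)$ be the smallest dimension in which unit vectors can be assigned to the vertices of $U$ so that distinct nonadjacent vertices receive orthogonal vectors.

These are the orthonormal representations of Lovász (1979).

**Lemma 8.**

1. If $a(U)<\xi(U)$ for every nonempty $U$, then $S_a(\Sigma)\preceq C\Sigma$ for all $\Sigma\in\mathcal S(\mathcal G)$.
2. Let $\Omega\succeq0$ be indexed by $U$ and have unit diagonal. Suppose that $a(U)>\operatorname{rank}\Omega$, and that $a(U')\le\operatorname{rank}\Omega_{U'U'}$ for every proper subset $U'$. For $\Sigma_\zeta=(\Omega+\zeta I)^{-1}\oplus I$, the numbers $t_j$ in (4) tend to infinity as $\zeta\downarrow0$, for all $j\in U$.

*Proof.* 1. Rescale so that $\theta_{jj}=1$. Then $\Theta\preceq pI$, so it suffices to bound the $t_j$.

If they are unbounded, take a sequence along which $\Theta\to\Omega$, the $t_j$ with $j$ in some nonempty $U$ diverge, and the others remain bounded. Let $T_U$ be the diagonal matrix that retains only the divergent $t_j$. Then $S\preceq\kappa\Sigma+T_U$ for a constant $\kappa$, so
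$$a(U)=\operatorname{tr}(T_US^{-1})\ge\sum_l\frac{\lambda_l}{\kappa+\lambda_l},$$
where the $\lambda_l$ are the eigenvalues of $T_U^{1/2}\Theta T_U^{1/2}$. At least $\operatorname{rank}\Omega_{UU}\ge\xi(U)$ of them diverge. This gives $a(U)\ge\xi(U)$, a contradiction.

2. Work on the block $U$, where $S^{-1}\preceq\Omega+\zeta I$. Take any sequence $\zeta\downarrow0$ along which $S^{-1}\to N$ and each $t_j$ converges in $[0,\infty]$. Let $U_1$ index the infinite limits, and put $U_0=U\setminus U_1$.

We have $0\preceq N\preceq\Omega$, and $N_{jj}=0$ for $j\in U_1$ by (4). Thus $N$ annihilates both $\ker\Omega$ and $\mathbb R^{U_1}$, and
$$\operatorname{rank}N\le\operatorname{rank}\Omega-\operatorname{rank}\Omega_{U_1U_1}.$$
The matrix $T_{U_0}^{1/2}S^{-1}T_{U_0}^{1/2}$ is at most $I$ and has trace $a(U_0)$. Passing to the limit gives $a(U_0)\le\operatorname{rank}N$. If $U_1\ne U$, adding $a(U_1)\le\operatorname{rank}\Omega_{U_1U_1}$ contradicts $a(U)>\operatorname{rank}\Omega$. ■

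**Theorem 3.** Assume Condition D. Let $p$ be fixed, let the $M_j$ be disjoint, and let $|M_j|/n\to\alpha_j\in(0,1)$. The following hold for all large $n$.

1. Suppose that $\alpha(U)<\xi(U)$ for every nonempty $U$. There is an estimator, not depending on $\mathcal G$, such that for all $B$, all $\Sigma\in\mathcal S(\mathcal G)$, and $1\le x\le cn$,
$$\mathbb P\big(\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|>C\sqrt{x/n}\big)\le Ce^{-x}.$$
It is also likely that the maximum likelihood estimate over $B$ and $\mathcal S(\mathcal G)$ exists.
2. Suppose that $\alpha(U)>\xi(U)$ for some $U$. There is a gene $j$ such that, for every $\kappa>1$, every estimator misses $\theta_{jj}$ by more than a factor $\kappa$ with probability at least $1/2-Ce^{-cn}$, in the worst case over $B$ and $\mathcal S(\mathcal G)$. It is also likely that the likelihood is unbounded on this model.

*Proof.* 1. Choose noncritical weights $a_j>\alpha_j$ so close to $\alpha$ that $a(U)<\lfloor\alpha(U)\rfloor+1$ for all $U$. This choice does not involve $\mathcal G$, and it ensures that $a(U)<\xi(U)$. Theorem 1 and Lemma 8 give the error bound.

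For $\Sigma'\in\mathcal S(\mathcal G)$, put $S'=S_a(\Sigma')$, so that $\Sigma'\preceq S'\preceq C\Sigma'$. By Lemma 6, it is likely that, for all such $\Sigma'$,
$$\|R_{\Sigma'}\|_F^2\ge\|R_{S'}\|_F^2\ge cn\operatorname{tr}(\Sigma\Theta').$$
The profile deviance $\|R_{\Sigma'}\|_F^2-n\log\det\Theta'$ is continuous and therefore has compact sublevel sets. It attains its minimum.

2. Choose weights $a_j<\alpha_j$ with $a(U)>\xi(U)$. Let $\Omega$ be the Gram matrix of a representation of $U$ in dimension $\xi(U)$. Passing to a minimal subset on which $a$ exceeds the rank, we obtain the situation of Lemma 8, part 2.

Both $\Sigma_\zeta$ and $\Sigma'_\zeta=(\kappa^{-3}\Omega+\zeta I)^{-1}\oplus I$ belong to $\mathcal S(\mathcal G)$. Their difference is supported on $U\times U$ and stays bounded as $\zeta\downarrow0$. Hence $h\to0$ in Theorem 2. For $j\in U$, the ratio of their values of $\theta_{jj}$ tends to $\kappa^3$. An estimate within a factor $\kappa$ would distinguish them, and the first claim follows.

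Pad $\Omega$ with zeros. If the rows of $u$ lie in its range, then $\operatorname{tr}(u\Sigma_\zeta u^{\mathsf T})\le C\|u\|_F^2$. On the other hand,
$$\operatorname{tr}\{uS_a(\Sigma_\zeta)u^{\mathsf T}\}\ge\|u\|_F^2\min_{j\in U}t_j.$$
By Lemma 5 with one small $\zeta$, it is likely that no nonzero such $u$ is orthogonal to $\mathcal M$. Then some $\mu\in\mathcal M$ satisfies $(Y-\mu)\Omega=0$. The likelihood at this mean and precision matrix $I+t\Omega$ diverges as $t\to\infty$. ■

In part 1, inversion gives $|\hat\theta_{ij}-\theta_{ij}|\le C(\theta_{ii}\theta_{jj}x/n)^{1/2}$. Thresholding estimated partial correlations at $\tau/2$ is therefore uniformly sparsistent when all edge strengths are at least $\tau$ and $\sqrt n\,\tau\to\infty$.

**Corollary 2.** For equal proportions, the threshold in Theorem 3 is
$$\alpha^*(\mathcal G)=\min_{U\ne\emptyset}\xi(U)/|U|.$$
It lies between $1/\chi$ and $1/\omega$, where $\chi$ and $\omega$ are the chromatic and clique numbers. Thus it equals $1/\omega$ for perfect graphs and is at least $1/4$ for planar graphs. It equals $1/2$ for every triangle-free graph with an edge.

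*Proof.* A clique has $\xi=1$. Any $U$ contains an independent set of size at least $|U|/\chi$, whose vectors are orthonormal. The planar case uses the four color theorem.

The last claim rests on an inequality of Rosenfeld (1991), whose proof we recall. Write the Gram matrix of a representation of $U$ as $I+N$. Without triangles, $\operatorname{tr}N=\operatorname{tr}N^3=0$, so the eigenvalues of $N$ satisfy
$$\sum_l(\lambda_l+2)(\lambda_l-1)^2=2|U|.$$
All terms are nonnegative, and each eigenvalue $-1$ contributes 4. Hence the rank of $I+N$ is at least $|U|/2$. ■

## 7. SPARSISTENCY FOR HIGH-DIMENSIONAL GRAPHS

We now let $p$ be arbitrary. Let $\mathcal C(d,\tau)$ be the set of $\Sigma\succ0$ whose graph has maximum degree at most $d$ and all edge strengths at least $\tau$. Constants in this section depend only on $d$, $\eta$, and $K$.

Write $\theta_i$ for the $i$th column of $\Theta$, and $N[i]$ for its support. Primes refer to a second matrix $\Sigma'$. By the Cauchy–Schwarz inequality,
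$$v_j^2\le\theta_{jj}\,v^{\mathsf T}\Sigma v\quad\text{for all }v. \tag{10}$$

**Lemma 9.** Suppose that $\theta'_{ij}=0$, that $\theta_j'^{\mathsf T}\Sigma\theta'_j\le2\theta'_{jj}$, and that
$$|\theta_i^{\mathsf T}(\Sigma'-\Sigma)\theta'_j|\le\delta(\theta_{ii}\theta'_{jj})^{1/2}.$$
Then $|\theta_{ij}|\le\delta(2\theta_{ii}\theta_{jj})^{1/2}$.

*Proof.* The bilinear form equals $\theta_{ij}-\theta'_{ij}$. Taking $v=\theta_j'$ in (10) gives $\theta'_{jj}\le2\theta_{jj}$. ■

It is thus enough to control the inflation along columns of the precision matrices. With private markers, this can fail in only one way.

**Lemma 10.** Let the graph of $\Sigma$ have maximum degree at most $d$, and let $U$ contain all vertices within distance 2 of $i$. Give the singletons a common weight $a<1/d$. Put $\gamma=1-da$, $S=S_a(\Sigma_{UU})$, and $r_i=\theta_i^{\mathsf T}S\theta_i/\theta_{ii}$.

1. If $v$ has at most $d$ nonzero entries, then $\gamma v^{\mathsf T}Sv\le v^{\mathsf T}\Sigma v$.
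2. For every $k\in N[i]$, $t_k\theta_{kk}\ge\gamma r_i-1$.
3. If $r_i>11/\gamma^2$, then $N[i]$ is a complete connected component with $d+1$ vertices.

*Proof.* Rescale so that $\Theta$ has unit diagonal. By (4), $t_lv_l^2\le a\,v^{\mathsf T}Sv$ for each $l$. Summing over the support of $v$ gives part 1. Taking $v=\theta_i$ and summing over $N[i]\setminus\{k\}$ gives $r_i\le1+t_k\theta_{ik}^2+da\,r_i$. This proves part 2.

For part 3, the degree of $i$ must be $d$, by part 1. Let $k$ be a neighbor of $i$. The span of $\theta_i$ and $\theta_k$ is supported on at most $2d$ coordinates. For an $S$-orthonormal basis $v,v'$ of this span,
$$t_l(v_l^2+v_l'^2)\le t_l(S^{-1})_{ll}=a.$$
So one basis vector, say $v$, has $\sum_lt_lv_l^2\le da$, and consequently $v^{\mathsf T}\Sigma v\ge\gamma$.

Write $v=z_1\theta_i+z_2\theta_k$, and let $\Theta_2$ be the block of $\Theta$ on $\{i,k\}$. Then $(v_i,v_k)^{\mathsf T}=\Theta_2z$ and $v^{\mathsf T}\Sigma v=z^{\mathsf T}\Theta_2z$. Hence $v_i^2+v_k^2\ge(1-|\theta_{ik}|)\gamma$. By part 2,
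$$(\gamma r_i-1)(1-|\theta_{ik}|)\gamma\le1,$$
so $|\theta_{ik}|>0.9$.

Since $\Theta$ is a Gram matrix of unit vectors, any two neighbors $k,l$ satisfy $|\theta_{kl}|\ge0.81-0.19>0$. Thus $N[i]$ is a clique on $d+1$ vertices, and the degree bound isolates it. ■

**Theorem 4.** Assume Condition D, and fix $d\ge1$ and $\eta>0$.

1. Suppose that either (i) the $M_j$ are disjoint and $|M_j|\le(1/d-\eta)n$ for all $j$, or (ii) they are arbitrary and $|M_j|\le\{1/(d+1)-\eta\}n$ for all $j$. If $x\ge1$ and
$$\tau\ge C\sqrt{(\log p+x)/n},$$
there is an estimator with $\mathbb P(\hat E\ne E)\le e^{-x}$ for all $B$ and all $\Sigma\in\mathcal C(d,\tau)$.
2. Suppose that $d\ge2$, $p\ge d+1$, the $M_j$ are disjoint, and $|M_j|\ge(1/d+\eta)n$ for all $j$. For every $\tau<1$, every estimator has error probability at least $1/2-Ce^{-cn}$ in the worst case over $B$ and $\mathcal C(d,\tau)$.

The order $(\log p/n)^{1/2}$ is necessary even without markers (Wang, Wainwright, and Ramchandran 2010).

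*Proof.* 1. We may assume that $\tau\le1$, since otherwise the graph is empty. By taking $C$ large, we may then make $(\log p+x)/n$ as small as needed.

*The estimator.* Let $s=4(d^2+1)$. For each $U$ with $|U|\le s$, the columns $Y_U$ follow model (1), with the types intersected with $U$. In case (i), use a common irrational weight in $(1/d-\eta/2,1/d)$.

In case (ii), fix an irrational $\eta'\in(0,2^{-s-1}\eta)$. For every nonempty $A\subseteq U$, let $a_A$ be the smallest multiple of $\eta'$ that is at least $k_A/n+\eta'$. The loads are then at most $1/(d+1)-\eta/2$.

In both cases the weights are noncritical and, up to relabeling, come from a finite list. Compute $\hat S_U$ and $\hat\Sigma_U$ as in Section 4. Choose $\Sigma'\in\mathcal C(d,\tau)$ to minimize, within $n^{-1/2}$,
$$\max_{|U|\le s}\|\hat S_U^{-1/2}(\hat\Sigma_U-\Sigma'_{UU})\hat S_U^{-1/2}\|,$$
and let $\hat E$ be its edge set. By Theorem 1 and a union bound, with probability at least $1-e^{-x}$,
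$$-\delta S_a(\Sigma_{UU})\preceq(\Sigma'-\Sigma)_{UU}\preceq\delta S_a(\Sigma_{UU})\quad\text{for all }|U|\le s, \tag{11}$$
where $\delta=C_1\{(\log p+x)/n\}^{1/2}$. We work on this event.

*Symmetry.* Suppose that the two graphs disagree at $(i,j)$. Let $U$ consist of all vertices within distance 2 of $i$ or $j$ in either graph, so that $|U|\le s$. Put $S=S_a(\Sigma_{UU})$ and $S'=S_a(\Sigma'_{UU})$.

Since $\Sigma'_{UU}\preceq2S$, Lemma 2 gives $S'\preceq CS$. Let $\lambda$ be minimal with $S\preceq\lambda S'$. Then $\Sigma_{UU}\preceq(1+\delta\lambda)S'$, and Lemma 2 gives $\lambda\le C(1+\delta\lambda)$. For small $\delta$, it follows that $\lambda\le2C$.

Thus $S$ and $S'$ are within a constant factor. After enlarging $C_1$, (11) holds on $U$ with either matrix, so the roles of $\Sigma$ and $\Sigma'$ are symmetric. We may assume that $\theta_{ij}\ne0$ and $\theta'_{ij}=0$.

Put $r_i=\theta_i^{\mathsf T}S\theta_i/\theta_{ii}$ and $r'_l=\theta_l'^{\mathsf T}S'\theta'_l/\theta'_{ll}$ for $l=i,j$. It suffices to bound $r_i$ and $r_j'$ by constants. Then (11) and Lemma 9 bound the strength of $(i,j)$ by a constant times $\delta$, which is less than $\tau$. This is the desired contradiction.

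*Case (ii).* If $v$ has at most $d+1$ nonzero entries, the types that meet its support have total weight at most $1-(d+1)\eta/2$. By (3), $v^{\mathsf T}Sv\le Cv^{\mathsf T}\Sigma v$, and likewise for $S'$ and $\Sigma'$. This bounds $r_i$ and $r'_j$.

*Case (i).* We claim that $N'[i]=N[i]$ if $r_i$ exceeds a large constant. By Lemma 10, $N[i]$ is then a complete component with $d+1$ vertices, and $t_i\theta_{ii}\ge\gamma r_i/2$. By (4), $t_i'\ge ct_i$. Applying (10) to $\Sigma'$ with $v=\theta_i$, and using (11), gives $\theta'_{ii}\ge\theta_{ii}/(1+\delta r_i)$. Therefore
$$r_i'\ge t_i'\theta'_{ii}\ge\frac{c}{1/r_i+\delta}. \tag{12}$$

Suppose that $N'[i]\ne N[i]$. Then $v=\theta_i'$ has at most $d$ nonzero entries inside $N[i]$, and at most $d$ outside it. Both $\Sigma_{UU}$ and $S$ are block diagonal for this partition. Part 1 of Lemma 10, applied to each block, gives
$$\gamma v^{\mathsf T}Sv\le v^{\mathsf T}\Sigma v\le\theta'_{ii}+\delta v^{\mathsf T}Sv.$$
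So $r_i'\le C$. This contradicts (12) for large $r_i$ and small $\delta$, and the claim is proved.

Since $N'[i]\ne N[i]$, the claim bounds $r_i$. Since $N'[j]\ne N[j]$, the symmetric claim bounds $r_j'$.

2. Let all genes except the first $d+1$ be independent standard normal, with zero coefficients. They only randomize a test based on the first $d+1$ genes. Choose a common weight $a$ with $1/d<a<\min\{1/(d-1),\,1/d+\eta/2\}$.

Apply part 2 of Lemma 8 to $U=\{1,\ldots,d\}$ and $\Omega=\mathbf 1\mathbf 1^{\mathsf T}$. The graph of $\Sigma_\zeta$ is a clique on $U$, its edge strengths tend to 1, and $t_1\to\infty$. For $\rho\in(\tau,1)$, put
$$\Sigma'_\zeta=\Sigma_\zeta+\rho\,\theta_{11}^{-1/2}(e_1e_{d+1}^{\mathsf T}+e_{d+1}e_1^{\mathsf T}).$$
On the first $d+1$ genes, its inverse is
$$\{(\Omega+\zeta I)\oplus0\}+\frac{ww^{\mathsf T}}{1-\rho^2},\qquad w=e_{d+1}-\rho\,\theta_{11}^{-1/2}\theta_1.$$
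Its graph is a clique on $d+1$ vertices, with strengths tending to 1 or to $\rho$. For small $\zeta$, both matrices belong to $\mathcal C(d,\tau)$. In Theorem 2, $h\le2(a/t_1)^{1/2}\to0$, and the claim follows. ■

## 8. ARBITRARY DESIGNS AND IMPLEMENTATION

Lemma 9 also yields a sufficient condition that does not need Condition D. Suppose that the mean of column $j$ lies in a known, nonrandom subspace $V_j\subseteq\mathbb R^n$. This space may be spanned by discrete genotypes, or by leading eigenvectors of a kernel matrix chosen for gene $j$. Let $Q_A$ project onto the orthogonal complement of $\sum_{j\in A}V_j$, and put
$$n_d=\min\{\operatorname{tr}(Q_AQ_{A'}):|A|,|A'|\le d+1\}.$$

**Proposition 1.** Suppose that $n_d>0$. There is an absolute constant $C$ such that, if $x\ge1$ and $\tau\ge C\{(d\log p+x)/n_d\}^{1/2}$, some estimator recovers $E$ with probability at least $1-e^{-x}$, for all such means and all $\Sigma\in\mathcal C(d,\tau)$.

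*Proof.* We may assume that $p\ge2$ and $\tau\le1$. The matrix
$$\hat\Sigma_{AA'}=Y_A^{\mathsf T}Q_AQ_{A'}Y_{A'}/\operatorname{tr}(Q_AQ_{A'})$$
does not depend on the means and is unbiased for $\Sigma_{AA'}$. Here $\|Q_AQ_{A'}\|\le1$ and $\|Q_AQ_{A'}\|_F^2=\operatorname{tr}(Q_AQ_{A'})$.

Apply (9) over $1/4$-nets of the two unit spheres, each of size at most $9^{d+1}$, and over all $A,A'$. With probability at least $1-e^{-x}$,
$$\|\Sigma_{AA}^{-1/2}(\hat\Sigma_{AA'}-\Sigma_{AA'})\Sigma_{A'A'}^{-1/2}\|\le\delta=C_1\{(d\log p+x)/n_d\}^{1/2}$$
for all $|A|,|A'|\le d+1$. For large $C$, we have $\delta\le1/3$.

Report the graph of any $\Sigma'\in\mathcal C(d,\tau)$ that satisfies the same inequalities. Taking $A=A'$ shows that $\Sigma_{AA}$ and $\Sigma'_{AA}$ are within a factor 2. Taking $A=N[i]$ and $A'=N'[j]$ then verifies the inequalities in Lemma 9, with $3\delta$ in place of $\delta$. By symmetry, neither graph can have an edge that the other lacks. ■

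Step 2 of our estimator is a linear system. Step 1 and the selection of $\Sigma'$ are searches, for which we give no efficient algorithm, and we have not studied the estimators numerically. The constants in Theorems 1–4 depend on $p$ or $d$ and have not been optimized.

Several questions remain open. We have not determined the rates at critical proportions, nor the recovery threshold for overlapping marker sets between $n/(d+1)$ and $n/d$. The graph-specific threshold $\alpha^*(\mathcal G)$ is proved only for fixed $p$. For purely discrete genotypes, Proposition 1 gives a sufficient condition, but the sharp thresholds rely on Condition D.
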